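# Reaching the Early-Stopping Gap in Polynomial Time: Learning Gaussian Directed Acyclic Graphs without Strong Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of $\ell_0$-penalized maximum likelihood for Gaussian directed acyclic graphs with unequal noise variances. With $m$ variables, $n$ samples, $s^\star$ true edges and penalty $\lambda^2\asymp\log m/n$, branch-and-bound can be stopped at an optimality gap of order $\lambda^2s^\star$ at no cost in statistical rate. Existing polynomial-time guarantees of this accuracy require strong faithfulness, which one near-cancellation destroys. For well-conditioned models of bounded degree, we give a polynomial-time algorithm whose score is within $\lambda^2k^2$, up to logarithmic factors, of the optimum over a superstructure. Here $k$ is the number of pairs of variables at which strong faithfulness fails, and the failures may be arbitrary. For every such graph with randomly drawn parameters, the algorithm therefore reaches the early-stopping gap once $n\ge m\,\mathrm{polylog}(m)$, whereas strong faithfulness can require $n\gtrsim m^2$. Under a decay condition, $\mathrm{polylog}(m)$ samples suffice. We also show that a gap of order $\lambda^2k$ is NP-hard to attain. Hence there is a class of models on which exact optimization is intractable but the early-stopping gap is reachable in polynomial time.

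## 1. Introduction

### 1.1. Background and Related Works

A Gaussian Bayesian network writes each variable as a linear function of its parents in a directed acyclic graph (DAG), plus independent noise. When the noise variances are unrestricted, data determine the graph only up to Markov equivalence. This paper concerns the time needed to find a graph whose penalized likelihood is nearly optimal.

Constraint-based methods such as the PC algorithm (Spirtes et al., 2000) run in polynomial time on graphs of bounded degree. Their high-dimensional guarantees assume strong faithfulness, meaning that every relevant nonzero partial correlation exceeds the noise level (Kalisch and Bühlmann, 2007). Analyses of greedy and stochastic search make assumptions of the same kind (Nandy et al., 2018; Zhou and Chang, 2023). Uhler et al. (2013) showed that strong faithfulness fails for typical parameters in large graphs. The $\ell_0$-penalized estimator of van de Geer and Bühlmann (2013) does not rely on independence tests, but score optimization is NP-hard in general (Chickering et al., 2004).

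Mixed-integer programming computes this estimator together with a bound on the optimality gap. Küçükyavuz et al. (2023), for equal variances, and Xu et al. (2024a), for unequal variances, showed that the gap need not be closed. Under beta-min conditions, Theorem 1 of Xu et al. (2024a) states that for $n\gtrsim m$ any solution with gap $O(\lambda^2s^\star)$ attains the rate of the exact optimum. The evidence that stopping early saves time is experimental, and no running-time bound is given.

Faster optimizers have weaker guarantees. The coordinate descent method of Xu et al. (2024b) has gap $O\{m^2(\log m/n)^{1/2}\}$ on superstructures of bounded degree, provided $n/\log n\gtrsim m^2\log m$. The elimination methods of Squires et al. (2020) and Oh et al. (2026) choose their orderings heuristically. Gillot and Parviainen (2022) use feedback arc sets, also heuristically, to remove cycles from a fitted graph. Harviainen et al. (2026) allow a bounded number of wrong independence tests, but study identification of the graph rather than its likelihood.

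### 1.2. Our Contributions

We show that the attainable gap degrades gradually as strong faithfulness fails.

1. With $k$ unfaithful pairs, a polynomial-time algorithm has gap $\lambda^2k^2$ up to logarithmic factors (Theorem 2). It needs to know neither $k$ nor the location of these pairs. If $n\ge2m$, it needs no superstructure. Under a decay condition the dependence on $k$ is linear (Theorem 3).
2. For any graph of bounded degree with random parameters, $k$ is at most $s^\star\lambda$ up to logarithmic factors. The early-stopping gap is therefore reached in polynomial time at essentially the sample size of Xu et al. (2024a) (Theorem 4).
3. Reaching a gap $c\lambda^2k$ is NP-hard, on a class of models where our algorithm reaches the early-stopping gap (Theorem 5).

It is not enough to output a graph that is correct almost everywhere. Deleting one strong edge to break a cycle raises the score by a constant, whereas $\lambda^2s^\star\to0$ once $n\gg m\log m$. Our main tool is a repair lemma (Lemma 10). If all nodes outside a set $Z$ pass a residual test in some ordering, then $O(|Z|^2)$ added edges restore a nearly perfect fit. This holds whether or not $Z$ contains the nodes where the errors occurred, so $Z$ can be found by an approximation algorithm for feedback arc set. The quadratic loss resembles the one in the fill-in approximation of Natanzon et al. (2000) for undirected graphs.

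### 1.3. Notations and Definitions

Let $V=\{1,\dots,m\}$. For a DAG $G$, we write $\mathrm{pa}_G(v)$ for the parents of $v$, $\mathrm{fa}_G(v)=\mathrm{pa}_G(v)\cup\{v\}$ for its family, and $|G|$ for the number of edges. The subgraphs induced by $W$ and by its complement are $G[W]$ and $G-W$. A triple $x-v-y$ is unshielded if $x,y$ are nonadjacent. It is a v-structure if, in addition, $v$ is a collider. Two DAGs are Markov equivalent, written $G\sim G'$, if they have the same skeleton and v-structures. A node of an undirected graph is simplicial if its neighbors are pairwise adjacent.

The Frobenius, spectral and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We assume $m\ge16$ and put
$$\epsilon=(\log m/n)^{1/2},\qquad L=\log(mn).$$
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the parameters $\Delta,\kappa$ below.

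## 2. Problem setup

### 2.1. Modeling Framework

We observe $n$ independent copies of $X=B^\top X+\xi$. The support of $B$ lies in a DAG $G^\star$ with $s^\star$ edges, and $\xi\sim\mathcal N(0,\Omega)$ with $\Omega$ diagonal. Let $\Sigma$ be the covariance of $X$, let $\Theta=\Sigma^{-1}$, and let $\hat\Sigma$ be the sample covariance. Partial correlations are written $\rho(x,y\mid S)$, and hats denote sample versions.

For $v\notin S$, let $\sigma^2(v,S)$ be the residual variance of $X_v$ given $X_S$. Let $\gamma(v,S)\in\mathbb R^m$ be the vector, supported on $S\cup\{v\}$, for which $\gamma(v,S)^\top X$ is this residual scaled to unit variance. The best approximation to the truth on a DAG $G$ has precision matrix
$$\Theta_G=\sum_v\gamma\{v,\mathrm{pa}_G(v)\}\,\gamma\{v,\mathrm{pa}_G(v)\}^\top ,$$
and $\Theta_{G^\star}=\Theta$. Twice its Kullback–Leibler divergence from the truth is
$$D(G)=\sum_i(\mu_i-1-\log\mu_i)=\sum_v\log\frac{\sigma^2\{v,\mathrm{pa}_G(v)\}}{\sigma^2(v,\{u:u<v\})},\tag{1}$$
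where the $\mu_i$ are the eigenvalues of $\Sigma\Theta_G$ and $<$ is any topological order of $G$.

### 2.2. The Penalized Estimator and Its Optimality Gap

Let $\ell_n(K)=\mathrm{tr}(K\hat\Sigma)-\log\det K$. Xu et al. (2024a) minimize $\ell_n(\Gamma\Gamma^\top)$ plus $\lambda^2$ times the number of edges, over matrices $\Gamma$ whose off-diagonal support is a DAG. Minimizing over $\Gamma$ for a fixed graph gives the score
$$F(G)=\ell_n(G)+\lambda^2|G|,\qquad \ell_n(G)=m+\sum_v\log\hat\sigma^2\{v,\mathrm{pa}_G(v)\}.$$

We compare with two optimal values. The first, $F_H$, is the minimum of $F$ over DAGs whose edges lie in an undirected superstructure $H$. The second, $F_{\rm all}$, is the minimum over all DAGs of in-degree at most $\tilde\alpha n/\log m$. This is the usual constraint, with $\tilde\alpha$ a small absolute constant.

## 3. Our polynomial-time procedure

### 3.1. A Local Representative of the Equivalence Class

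One wrong v-structure can reorient arbitrarily distant edges of a completed partially directed acyclic graph. We therefore use a different representative.

An edge $u\to v$ of a DAG $G$ is *protected* if some directed path from $u$ to $v$, possibly the edge itself, contains an edge of a v-structure. Keep the protected edges as *arrows* and replace the others by undirected *lines*. The result is the largest chain graph of Frydenberg (1990). We use two known facts (Volf and Studený, 1999; see Studený, 1998, §4.2):

- Markov equivalent DAGs give the same graph.
- Call the components formed by the lines *blocks*. Every edge inside a block is a line, and the blocks can be ordered so that all arrows point forward.

**Proposition 1.** *If $W$ contains all nodes within skeleton distance two of $u$, then $u\to v$ is protected in $G$ if and only if it is protected in $G[W]$.*

The proof is in Appendix A.1.

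### 3.2. The Algorithm

The algorithm uses a *working graph* $\hat H\subseteq H$ that contains every pair with $|\rho(x,y\mid V\setminus\{x,y\})|>2\lambda$. If a superstructure containing the moral graph is supplied, take $\hat H=H$. If $n\ge2m$, one can instead threshold the sample versions of these partial correlations at $\lambda$. Then $H$ enters only the analysis. Within the algorithm, neighbors and distances refer to $\hat H$.

**Algorithm 1.** Input: $\hat\Sigma$, $\lambda$ and $\hat H$.

1. *Test.* For each pair $x,y$ at distance at most two, search the subsets of their other neighbors for a set $S_{xy}$ with $|\hat\rho(x,y\mid S_{xy})|\le\lambda$. The estimated skeleton consists of the edges of $\hat H$ for which the search fails. Mark each of its unshielded triples $x-v-y$ for which $S_{xy}$ exists and omits $v$.

2. *Orient locally.* For each estimated edge $uv$, restrict the estimated skeleton to the nodes within distance two of $\{u,v\}$. Enumerate the acyclic orientations whose v-structures are exactly the marked triples there. If $uv$ is protected in one of them, make it an arrow with that direction. Otherwise make it a line. Let $P(v)$ be the set of nodes with an arrow into $v$.

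3. *Peel.* Start with $R=V$, and let $\mathrm{li}(v)$ denote the nodes currently in $R$ joined to $v$ by a line. Call $v\in R$ *removable* if each node of $\mathrm{li}(v)$ is adjacent, in the estimated skeleton, to every other node of $\mathrm{li}(v)\cup P(v)$. Repeat until $R$ is empty:
   - If some $v$ is removable, set $S(v)=\mathrm{li}(v)\cup P(v)$ and delete $v$ from $R$.
   - Otherwise make a *cut*: choose any $v\in R$, delete $\{v\}\cup\mathrm{li}(v)$, and set $S(\cdot)=\emptyset$ for these nodes.

4. *Order.* Let $\mathrm{af}(v)$ be the set of $b\ne v$ with $|[\hat\Sigma\hat\gamma\{v,S(v)\}]_b|>\lambda$. Build a digraph on the nodes $v^-,v,v^+$, for $v\in V$, in which $v$ *owns* the arcs
$$s\to v^-\ \ (s\in S(v)),\qquad v^-\to v,\qquad v\to v^+,\qquad v^+\to b\ \ (b\in\mathrm{af}(v)).$$
Delete a feedback arc set whose size is within a factor $O(\log m\log\log m)$ of the minimum. Let $Z$ be the set of owners of deleted arcs. Let $<$ be a topological order of the remaining digraph, restricted to $V$.

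5. *Repair.* Let $U$ be the set of nodes within distance two of $Z$. Output the DAG $\hat G$ in which $v\notin Z$ has parents $S(v)$ and $z\in Z$ has parents $\{u\in U:u<z\}$.

Step 1 is the PC algorithm with local conditioning sets. The removal rule in Step 3 is adapted from Dor and Tarsi (1992). Step 4 uses the fact that a true noise term is uncorrelated with all earlier variables. Its feedback arc set can be computed in polynomial time (Seymour, 1995; Even et al., 1998). The whole algorithm thus takes polynomial time when $\hat H$ has bounded degree.

## 4. Theoretical results

**Assumption 1** (bounded degree). The graph $H$ contains the moral graph of $G^\star$ and has maximum degree at most $\Delta$.

**Assumption 2** (bounded eigenvalues). The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

**Assumption 3** (penalty level). $C_0\epsilon\le\lambda\le1/C_0$ for a sufficiently large $C_0=C_0(\Delta,\kappa)$.

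We assume neither faithfulness nor a beta-min condition. Instead we count violations. A pair $\{x,y\}$ is *unfaithful* if $|\rho(x,y\mid S)|\le2\Delta\lambda$ for some set $S$ of other $H$-neighbors of $x$ or $y$ such that one of the following holds:

- $x$ and $y$ are adjacent in $G^\star$;
- $G^\star$ has an unshielded triple $x-v-y$ in which $v$ is either a collider in $S$ or a non-collider outside $S$.

Let $k$ be the number of unfaithful pairs, and put $\bar k=kL^3$. Restricted strong faithfulness (Uhler et al., 2013) at level $2\Delta\lambda$ implies $k=0$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\lambda\bar k\le c$. With probability at least $1-3/m$, the output of Algorithm 1 has the following properties.*

*(a) There is a set $W_0$ of at most $C\bar k$ nodes with $\hat G-W_0\sim G^\star-W_0$. Moreover,*
$$|\hat G|\le s^\star+C\bar k^2,\qquad D(\hat G)\le C\lambda^2\bar k^2.$$

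*(b) The graph $\hat G$ is feasible for the problem defining $F_{\rm all}$, and*
$$F(\hat G)\le F_H+C\lambda^2\bar k^2,\qquad F(\hat G)\le F_{\rm all}+2\lambda^2s^\star+C\lambda^2\bar k^2.$$

*(c) Let $\mathrm{LB}\le F_H$ be the infimum of $\ell_n(K)$ over $K\succ0$ vanishing on pairs at $H$-distance greater than two. Then $F(\hat G)-\mathrm{LB}\le C\lambda^2(m+\bar k^2)$.*

The proof is in Appendix A.2. When $k=0$ the algorithm attains $F_H$ exactly. For $n\gtrsim m\log m$ and $\lambda\asymp\epsilon$, it reaches the early-stopping gap with up to about $\sqrt{s^\star}$ arbitrary violations. If $H$ is supplied and $s^\star\asymp m$, part (c) certifies this gap to $F_H$ by one convex program. The $O(\bar k^2)$ repair edges may lie outside $H$.

The dependence on $k$ improves when correlations decay quickly enough.

**Assumption 4** (weak sparsity). There are $q\in(0,1)$ and $\kappa_1$ such that $\sum_b|\Sigma_{vb}|^q\le\kappa_1$ and $\sum_b|\gamma(v,S)_b|^q\le\kappa_1$ for all $v$ and $S$.

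This holds whenever $\Theta$ is uniformly strictly diagonally dominant; see Appendix A.3.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $\hat H=H$ and $\lambda^{1-q}\log m\le c$, with constants also depending on $q,\kappa_1$. With probability at least $1-3/m$, a polynomial-time pruning of $\hat G$ gives a DAG with at most $s^\star+C\lambda^{-q}\bar k$ edges that satisfies Theorem 2(b) with $\lambda^{2-q}\bar k$ in place of $\lambda^2\bar k^2$.*

The proof is in Appendix A.3. We next bound $k$ for an arbitrary graph with random parameters. This includes small random perturbations of any fixed parameters.

**Theorem 4.** *Fix $G^\star$ and $H$. Draw the edge weights and noise variances independently from densities bounded by $\phi$, and suppose that Assumptions 1–3 hold almost surely. With constants also depending on $\phi$,*
$$\mathbb Ek\le Cs^\star\lambda L^{4\Delta+6}.$$
*Suppose further that $\lambda\asymp\epsilon$ and that, for a large enough constant $C_1$, either*

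*(i) $n\ge mL^{C_1}$ and $G$ is the output of Algorithm 1; or*

*(ii) $n\ge L^{C_1}$, Assumption 4 holds almost surely, and $G$ is the graph of Theorem 3.*

*Then, with probability tending to one as $m\to\infty$,*
$$|G|\le\{1+o(1)\}s^\star,\qquad F(G)\le F_H+o(\lambda^2s^\star),\qquad F(G)\le F_{\rm all}+\{2+o(1)\}\lambda^2s^\star.$$

The proof is in Appendix A.4. If the weight densities are bounded below near zero, then each edge independently has weight at most $c\lambda$ in magnitude with probability of order $\lambda$, and such an edge is unfaithful. The bound on $\mathbb Ek$ is then sharp up to logarithms, and strong faithfulness fails with probability tending to one whenever $n\lesssim(s^\star)^2$.

Our last result shows that a gap cannot be avoided. Here the data are given to polynomially many bits.

**Theorem 5.** *Let $\Delta=45$, $\kappa=4$, $n=\lceil m^{3/2}\rceil$ and $\lambda=C_0\epsilon$, with $C_0$ a large constant. Consider the models satisfying Assumptions 1 and 2 with $s^\star\ge m/3$ and $k\le m^{1/4}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given the data and $H$, returns a DAG with $F(G)\le F_H+c\lambda^2m^{1/4}$ with probability at least $2/3$ for every such model.*

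The proof is in Appendix A.5. On the same class, Theorem 2 gives the gap $C\lambda^2m^{1/2}L^6=o(\lambda^2s^\star)$ in polynomial time.

## 5. Discussion

These results give a computational reason for stopping at the statistical gap: doing so can turn an NP-hard problem into a polynomial one. They do not bound the running time of any particular branch-and-bound solver, although $\hat G$ could serve as its incumbent. The constants grow quickly with $\Delta$, and we have not tested the algorithm numerically. We also have not closed the distance between the $k^2$ of Theorem 2 and the $k$ of Theorem 5, and Theorem 5 concerns worst-case rather than random parameters.

## References

- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
- Chickering, D., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.* 5.
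- Chlebík, M. and Chlebíková, J. (2006). Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.* 354.
- Demko, S., Moss, W. and Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.
- Even, G., Naor, J., Schieber, B. and Sudan, M. (1998). Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20.
- Farber, M. and Jamison, R. (1986). Convexity in graphs and hypergraphs. *SIAM J. Algebraic Discrete Methods* 7.
- Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist.* 17.
- Gillot, P. and Parviainen, P. (2022). Learning large DAGs by combining continuous optimization and feedback arc set heuristics. arXiv:2107.00571.
- Harviainen, J., Parviainen, P. and Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563.
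- Hemmecke, R., Lindner, S. and Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *Int. J. Approx. Reason.* 53.
- Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.* 8.
- Küçükyavuz, S., Shojaie, A., Manzour, H., Wei, L. and Wu, H.-H. (2023). Consistent second-order conic integer programming for learning Bayesian networks. arXiv:2005.14346.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- Nandy, P., Hauser, A. and Maathuis, M. (2018). High-dimensional consistency in score-based and hybrid structure learning. *Ann. Statist.* 46.
- Natanzon, A., Shamir, R. and Sharan, R. (2000). A polynomial approximation algorithm for the minimum fill-in problem. *SIAM J. Comput.* 30.
- Oh, S., Oh, S.-Y. and Park, G. (2026). Relaxed sparsest-permutation formulation for causal discovery at scale. arXiv:2605.05568.
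- Seymour, P. (1995). Packing directed circuits fractionally. *Combinatorica* 15.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Squires, C., Amaniampong, J. and Uhler, C. (2020). Efficient permutation discovery in causal DAGs. arXiv:2011.03610.
- Studený, M. (1998). Bayesian networks from the point of view of chain graphs. *Proc. UAI*; arXiv:1301.7414.
- Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.
- van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* 41.
- Volf, M. and Studený, M. (1999). A graphical characterization of the largest chain graphs. *Int. J. Approx. Reason.* 20.
- Xu, T., Taeb, A., Küçükyavuz, S. and Shojaie, A. (2024a). Integer programming for learning directed acyclic graphs from non-identifiable Gaussian models. arXiv:2404.12592.
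- Xu, T., Küçükyavuz, S., Shojaie, A. and Taeb, A. (2024b). An asymptotically optimal coordinate descent algorithm for learning Bayesian networks from Gaussian models. arXiv:2408.11977.
- Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. arXiv:2101.04084.

## Appendix

### A.1. Proof of Proposition 1

Protection in $G[W]$ clearly implies protection in $G$. Conversely, let $u=x_0\to\dots\to x_l=v$ contain an edge of a v-structure. If $x_1,\dots,x_l$ are all adjacent to $u$, then the path and the v-structure lie in $W$. Otherwise let $x_i$ be the last of them not adjacent to $u$. Then $u\to x_{i+1}\leftarrow x_i$ is a v-structure, and $u\to x_{i+1}\to\dots\to v$ shows protection in $G[W]$. ∎

### A.2. Proof of Theorem 2

#### Preliminaries

The constants $c,C$ do not depend on $C_0$. Let $\mathcal E$ be the event that $\|\hat\Sigma-\Sigma\|_\infty\le C\epsilon$ and $\hat H$ is a valid working graph. The first requirement holds with probability at least $1-1/m$ by Gaussian concentration. The same is true of the second when $\hat H$ is estimated. Indeed, a sample partial correlation given all other variables is distributed as an ordinary sample correlation from $n-m+2\ge n/2$ observations.

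On $\mathcal E$, for all sets $S$ with at most $2\Delta$ elements,
$$|\hat\rho(x,y\mid S)-\rho(x,y\mid S)|\le\lambda/2,\qquad\|\hat\Sigma\hat\gamma(v,S)-\Sigma\gamma(v,S)\|_\infty\le\lambda/2.\tag{2}$$
This is because each quantity is a locally Lipschitz function of boundedly many covariance entries. Lemmas 6–11 are deterministic statements on $\mathcal E$.

With $\gamma=\gamma(v,S)$, the gain from refitting one regression is
$$r(v,S)=\gamma^\top\hat\Sigma\gamma+\log\sigma^2(v,S)-1-\log\hat\sigma^2(v,S)\ge0.$$
Put $r(G)=\sum_vr\{v,\mathrm{pa}_G(v)\}$. Then $\ell_n(G)=\ell_n(\Theta_G)-r(G)$, so
$$\ell_n(G)-\ell_n(G^\star)=D(G)+\mathrm{tr}\{(\Theta_G-\Theta)(\hat\Sigma-\Sigma)\}+r(G^\star)-r(G).\tag{3}$$

**Lemma 6.** *Let $G$ be a DAG with edges in $H$ and $G-W_0\sim G^\star-W_0$. Let $W$ be the set of nodes within $H$-distance two of $W_0$. Then $\Theta_G-\Theta$ vanishes outside $W\times W$, and $|r(G)-r(G^\star)|\le C\epsilon^2|W_0|$.*

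*Proof.* Let $f$ be a function on sets of at most $\Delta+1$ nodes. By Möbius inversion, write $f(S)=\sum_{A\subseteq S}g(A)$. Then
$$f[G]:=\sum_v\big[f\{\mathrm{fa}_G(v)\}-f\{\mathrm{pa}_G(v)\}\big]=\sum_Ac_G(A)g(A),$$
where $c_G(A)=|\{v\in A:A\subseteq\mathrm{fa}_G(v)\}|$. This is the characteristic imset. It depends only on $G[A]$ and is the same for Markov equivalent DAGs (Hemmecke et al., 2012).

If $c_G(A)\ne c_{G^\star}(A)$, then $A$ meets $W_0$ and lies in a family of $G$ or $G^\star$. Hence $A\subseteq W$. It follows that $f[G]-f[G^\star]$ is unchanged when $f$ is replaced by $f(\cdot\cap W)$. After this replacement only the nodes $v\in W$ contribute.

For the first claim, let $f(S)$ be $\Sigma_{SS}^{-1}$ padded with zeros, so that $f[G]=\Theta_G$. For the second, let
$$f(S)=\mathrm{tr}(\Sigma_{SS}^{-1}\hat\Sigma_{SS})-|S|-\log\det(\Sigma_{SS}^{-1}\hat\Sigma_{SS}).$$
Then $f[G]=r(G)$ and $0\le f(S)\le C\epsilon^2$. ∎

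#### The set $Z$ is small

Call a node *irregular* if it is within $H$-distance three of a member of an unfaithful pair, and *regular* otherwise. There are at most $Ck$ irregular nodes.

**Lemma 7.** *Among nodes belonging to no unfaithful pair, Step 1 finds the true adjacencies and v-structures. At every regular node, Step 2 finds the true arrows and lines.*

*Proof.* Conditioning on all other $H$-neighbors of $x$ and $y$ gives the same partial correlation as conditioning on all other variables. This set includes all common children. Hence every moral edge missing from $\hat H$ is an unfaithful pair.

Let $x,y$ belong to no unfaithful pair. If they are adjacent, (2) shows that the search fails. If they are nonadjacent and tested, it succeeds, since the parents of the later one are among the sets tried. The set found has $|\rho(x,y\mid S_{xy})|\le3\lambda/2$. By the definition of an unfaithful pair, it contains exactly those common neighbors that are non-colliders.

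For an edge at a regular node, the neighborhood used in Step 2 contains no member of an unfaithful pair. The orientations enumerated are therefore those Markov equivalent to the true induced subgraph. Proposition 1 finishes the proof. ∎

From now on, blocks are those of $G^\star$. For a block $T$, let $\mathrm{pa}(T)$ be the set of nodes with an arrow into $T$. Since edges of v-structures are arrows, we have:

> (P) Two parents in $G^\star$ of a node of $T$ are adjacent if at least one of them lies in $T$.

This has two consequences. First, let $\bar T$ be the skeleton on $T\cup\mathrm{pa}(T)$ with $\mathrm{pa}(T)$ made complete. List $\mathrm{pa}(T)$ first and then $T$ in topological order. The earlier neighbors of each node form a clique, so $\bar T$ is chordal.

Second, $|\mathrm{pa}(T)|\le\Delta$. To see this, note that $G^\star[T]$ has a unique source, since a shortest path between two sources would contain a v-structure. By (P), if $a\in\mathrm{pa}(T)$ points to $v\in T$, then it also points to every parent of $v$ in $T$. Hence it points to the source.

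**Lemma 8.** *Let $J$ consist of the irregular nodes and the nodes deleted by cuts. Then $|J|\le Ck$.*

*Proof.* It suffices to bound the number of cuts. The *terminals* of a block $T$ are its irregular nodes and the nodes of $\mathrm{pa}(T)$. Let $\bar T_R$ be the subgraph of $\bar T$ induced by $(T\cap R)\cup\mathrm{pa}(T)$. By Lemma 7, a regular node of $T\cap R$ is removable if and only if it is simplicial in $\bar T_R$.

At most $Ck$ cuts are centered at irregular nodes. Consider a cut centered at a regular $v\in T$. At that time $v$ is not simplicial, and every simplicial node of $\bar T_R$ is a terminal. In a chordal graph, every non-simplicial node lies on a chordless path between two simplicial nodes (Farber and Jamison, 1986). So $v$ is interior to a chordless path between terminals $t,t'$. These are nonadjacent, so they are not both in $\mathrm{pa}(T)$, and $T$ contains an irregular node. Such blocks have at most $Ck$ terminals in total. Hence at most $Ck$ cuts have a center adjacent to a terminal of its block.

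In each remaining cut, $v$ and all its neighbors in $\bar T_R$ are deleted. This disconnects $t$ from $t'$. Otherwise the two neighbors of $v$ on the path would be joined by a path whose interior avoids $v$ and its neighbors. A shortest such path would form, with $v$, a chordless cycle of length at least four.

Partition the terminals of $T$ by the components of $\bar T_R$, treating deleted terminals as singletons. This partition only becomes finer over time, and each remaining cut refines it strictly. So there are at most $Ck$ such cuts. ∎

Peeling may orient long stretches of a block against the true direction. The next lemma shows that few nodes fail the residual test as a result.

**Lemma 9.** $|Z|\le C\bar k$.

*Proof.* Define an order $\prec$ as follows. List the blocks so that arrows point forward. Within each block, list the nodes of $J$ first and then the others in reverse order of deletion. For $v\notin J$, all of $S(v)$ precedes $v$.

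Fix $v\in T\setminus J$. Let $A$ be the union of $T$ and the earlier blocks. Let $E=E(v)$ be the component of $v$ in the skeleton on $\{u\in T:u\succeq v\}$. We claim that
$$\text{every }x\in A\setminus(E\cup J)\text{ adjacent to }E\text{ belongs to }S(v).\tag{4}$$
Such an $x$ either lies in $\mathrm{pa}(T)$, or lies in $T$ and was deleted after $v$. Take a shortest path from $v$ to $x$ with interior in $E$. If the interior is nonempty, let $u$ be its first deleted node. Both neighbors of $u$ on the path lie in $S(u)$, and at most one lies in $P(u)$. Since $u$ is regular and was removable, they are adjacent, which contradicts minimality. Thus $x$ is adjacent to $v$, and (4) follows.

Let $d_0=\lceil CL\rceil$ with $C$ large. Call $v$ *exposed through $u$* if $u\in E(v)$ is adjacent to $J$ and is joined to $v$ by a path of length at most $d_0$ inside $E(v)$.

*Few nodes are exposed.* Fix $u$, and let $v^*$ be the last deleted node exposed through $u$. Fix a corresponding path from $u$ to $v^*$; it avoids $J$. For any other $v$ exposed through $u$, this path starts in $E(v)$ and ends outside it. By (4), it meets $S(v)$. So $v$ is adjacent to the path, and at most $1+\Delta(d_0+1)$ nodes are exposed through $u$. The union $Y$ of $J$ and all exposed nodes therefore satisfies $|Y|\le CkL$.

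*The other nodes pass the test.* Let $v\notin Y$ and $K=\Sigma_{AA}^{-1}$. The set $A$ is ancestral, so $K$ is supported on the moral graph of $G^\star[A]$. By (P), for $u\in T$ and $x\ne u$, the entry $K_{ux}$ vanishes unless $u,x$ are adjacent in $G^\star$.

Put $\theta=1-\kappa^{-2}$. The series $K_{EE}^{-1}=\kappa^{-1}\sum_j(I-K_{EE}/\kappa)^j$ gives the standard decay bound
$$|(K_{EE}^{-1})_{vu}|\le\kappa\,\theta^{\mathrm{dist}_E(v,u)}$$
(cf. Demko et al., 1984). The regression of $X_v$ on $X_{A\setminus E}$ has coefficients $-(K_{EE}^{-1}K_{E,A\setminus E})_{v\cdot}$. By (4), its nonzero coefficients outside $S(v)$ belong to nodes of $J$. Since $v$ is not exposed, each of them is at most $C\theta^{d_0}$ in magnitude.

Thus $X_v$ is the sum of a linear function of $X_{S(v)}$, a term with standard deviation at most $Cm\theta^{d_0}$, and a term independent of $X_{A\setminus E}$. Every $b\prec v$ lies in $A\setminus E$, so
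$$|[\Sigma\gamma\{v,S(v)\}]_b|\le Cm\theta^{d_0}\le\lambda/2.$$
By (2), all of $\mathrm{af}(v)$ follows $v$ in the order $\prec$.

Deleting the arcs $v^-\to v$ and $v\to v^+$ for $v\in Y$ therefore makes the digraph of Step 4 acyclic. Hence $|Z|\le C|Y|\log m\log\log m\le C\bar k$. ∎

#### The repair step

Let $W_0=J\cup Z$, and let $W\supseteq U$ be the set of nodes within $H$-distance two of $W_0$. Then $|W|\le C\bar k$. Let $G_0$ be $\hat G$ with all edges into $Z$ removed.

Outside $W_0$, the graph $G_0$ keeps every true arrow, orients every true line, and has no other edges. The removal rule creates no new v-structure. Hence
$$\hat G-W_0=G_0-W_0\sim G^\star-W_0.\tag{5}$$

Index matrices by the order $<$ from Step 4. Let $M$ have column $\gamma\{v,S(v)\}$ for $v\notin Z$ and zero columns on $Z$. By Step 4 and (2),
$$|(\Sigma M)_{bv}|\le2\lambda\quad(b<v).\tag{6}$$
The matrix $M$ is upper triangular, and $M_{vv}(\Sigma M)_{vv}=1$ for $v\notin Z$.

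Put $N=\Theta-MM^\top$. Both $M$ and $N$ have bounded entries and boundedly many nonzero entries in each row and column. The matrices $MM^\top$ and $\Theta_{G_0}$ differ only in diagonal entries indexed by $Z$. So $N$ vanishes outside $W\times W$ by Lemma 6.

Let $I_Z$ be the diagonal matrix on $U$ indicating $Z$. Let $\Xi$ be the lower triangle, including the diagonal, of $N_{UU}\Sigma_{UU}-I_Z$.

**Lemma 10.** *We have $\|\Xi\|_\infty\le C\lambda$. The matrix $\Theta_{\hat G}-\Theta$ vanishes outside $W\times W$, and*
$$\|\Theta_{\hat G}-\Theta\|_F\le C(\lambda\bar k^{1/2}+\|\Xi\|_F),\qquad\|\Theta_{\hat G}-\Theta\|_2\le C(\lambda+\|\Xi\|_2\log m).$$

*Proof. Rows outside $U$.* For distinct $v,p\notin Z$, the earlier of the two columns of $M$ is supported on nodes preceding the later node. So (6) gives $(M^\top\Sigma M)_{vp}=O(\lambda)$. Also $(M^\top\Sigma M)_{pp}=1$. From $N\Sigma M=M(I-M^\top\Sigma M)$ we obtain
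$$(N\Sigma M)_{xp}=O(\lambda)\qquad(x\in V,\ p\notin Z).$$

Fix $x\notin U$, and let $A$ be the ball of radius two about $x$ in $\hat H$. It is disjoint from $Z$. Outside $A$, row $x$ of $N$ consists of entries of $\Theta$ on pairs missing from $\hat H$. At most $\Delta$ of these are nonzero, and each is $O(\lambda)$. Therefore $N_{xA}(\Sigma M)_{AA}=O(\lambda)$.

By (6), $(\Sigma M)_{AA}$ is within $O(\lambda)$ of a lower triangular matrix of bounded size, with bounded entries and diagonal at least $\kappa^{-1/2}$. Its inverse is bounded because $\lambda\le1/C_0$. Thus every entry in row $x$ of $N$ is $O(\lambda)$.

Let $N_1$ be $N$ with its $U\times U$ block set to zero. By symmetry all entries of $N_1$ are $O(\lambda)$. Hence $\|N_1\|_2\le C\lambda$ and $\|N_1\|_F\le C\lambda\bar k^{1/2}$.

*The entries of $\Xi$.* We have
$$(N\Sigma)_{xb}=1\{x=b\}-\sum_{v\ge x}M_{xv}(\Sigma M)_{bv}.$$
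Let $b\le x$. The sum has boundedly many nonzero terms, and those with $v>b$ are $O(\lambda)$ by (6). The only other possible term has $v=x=b\notin Z$, and it equals one. Thus $(N\Sigma)_{xb}=1\{x=b\in Z\}+O(\lambda)$. Since $N_{UU}\Sigma_{UU}=(N\Sigma-N_1\Sigma)_{UU}$, we get $\|\Xi\|_\infty\le C\lambda$.

*The block on $U$.* Let $\Lambda$ be the upper triangular matrix on $U$ with columns $\gamma(u,\{b\in U:b<u\})$. Then $\Lambda\Lambda^\top=\Sigma_{UU}^{-1}$, and $\|\Lambda\|_2$ and $\|\Lambda^{-1}\|_2$ are at most $\kappa^{1/2}$. Consider the symmetric matrix
$$Q=\Lambda^{-1}N_{UU}\Lambda^{-\top}-I_Z=\Lambda^{-1}(N_{UU}\Sigma_{UU})\Lambda-I_Z.$$
The matrix $N_{UU}\Sigma_{UU}-\Xi$ is upper triangular with diagonal $I_Z$, and conjugation by $\Lambda$ preserves both properties. So $Q$ has the same lower triangle, including the diagonal, as $\Lambda^{-1}\Xi\Lambda$.

Symmetry of $Q$ now gives $\|Q\|_F\le\sqrt2\kappa\|\Xi\|_F$. Taking the lower triangle increases the spectral norm by a factor $O(\log m)$ (Kwapień and Pełczyński, 1970), so also $\|Q\|_2\le C\|\Xi\|_2\log m$.

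Finally, Step 5 gives $\Theta_{\hat G}=MM^\top+\Lambda I_Z\Lambda^\top$, with the last term padded by zeros. Hence $\Theta-\Theta_{\hat G}=N_1+\Lambda Q\Lambda^\top$, and the claims follow. ∎

#### Lower bounds on the optimal values

**Lemma 11.** $F_H\ge F(G^\star)-2\lambda^2k$.

*Proof.* Let $G$ have edges in $H$. Let $a$ count the pairs adjacent in $G$ but not in $G^\star$. Let $b$ count the pairs nonadjacent in $G$ that are either adjacent in $G^\star$, or are the ends of a triple unshielded in both graphs and a v-structure in exactly one.

Lemma 6 applies to the set of endpoints of these $a+b$ pairs. In particular, $\Theta_G-\Theta$ has at most $C(a+b)$ nonzero entries. Bounded degree gives $\|\Theta_G\|_2\le C$, so $D(G)\ge c\|\Theta_G-\Theta\|_F^2$ by (1). By the Cauchy–Schwarz inequality, the trace in (3) is at most $D(G)/2+C\epsilon^2(a+b)$ in magnitude. Therefore
$$F(G)-F(G^\star)\ge D(G)/2+\lambda^2(a-b)-C\epsilon^2(a+b).$$

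Take one of the $b$ pairs, with $x$ before $y$ in a topological order of $G$, and let $S=\mathrm{pa}_G(y)$. In the case of a triple, the middle node lies in $S$ exactly when it is a non-collider in $G$, that is, a collider in $G^\star$. So $|\rho(x,y\mid S)|>2\Delta\lambda$ unless the pair is unfaithful. The term of $y$ in (1) is then at least $4\Delta^2\lambda^2$.

Each $y$ lies in at most $\Delta^2$ such pairs, so $D(G)\ge4\lambda^2(b-k)$. For large $C_0$ we conclude that $F(G)-F(G^\star)\ge\lambda^2(a+b)/2-2\lambda^2k$. ∎

The next lemma uses the Hellinger union bound of Barron and Cover (1991).

**Lemma 12.** *With probability at least $1-1/m$, the following holds for every union $V_0$ of components of $G^\star$ and every DAG $G$ on $V_0$ of in-degree at most $\tilde\alpha n/\log m$. Computing all quantities on $V_0$,*
$$\ell_n(G)-\ell_n(G^\star[V_0])\ge c\min\{1,\|\Theta_G-\Theta\|_F^2\}-C\epsilon^2(|V_0|+|G|).$$

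*Proof.* Put $h=2\sum_i\log\{(1+\mu_i)/(2\sqrt{\mu_i})\}$, so that $h\ge c\min\{1,\|\Theta_G-\Theta\|_F^2\}$. The chi-squared moment generating function gives
$$\mathbb E\exp[-n\{\ell_n(\Theta_G)-\ell_n(\Theta)\}/4]=e^{-nh/4}.$$
At most $m^{2j}$ choices have $|V_0|+|G|=j$. By Markov's inequality and a union bound, $\ell_n(\Theta_G)-\ell_n(\Theta)\ge h-20j\epsilon^2$ for all choices, except with probability $2m^{-3}$.

Next, $r(v,S)=a-1-\log(a-a')$ with $na\sim\chi^2_n$ and $na'\sim\chi^2_{|S|}$. Chi-squared tail bounds and a union bound give $(a-1)^2+a'\le C(|S|+1)\epsilon^2$ for all admissible $(v,S)$, except with probability $1/(2m)$. For small $\tilde\alpha$ this implies $r(G)\le Cj\epsilon^2$. Since $r(G^\star[V_0])\ge0$, the claim follows. ∎

Given any feasible $G$, apply Lemma 12 to the nodes that are not isolated in both $G$ and $G^\star$. There are at most $2(|G|+s^\star)$ of them, and the other nodes contribute equally to both scores. For large $C_0$ this yields
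$$F_{\rm all}\ge F(G^\star)-2\lambda^2s^\star.\tag{7}$$

#### Completion of the proof

*Part (a).* The equivalence is (5). By Lemma 7, the estimated skeleton has at most $2\Delta k$ false edges. So $|\hat G|\le s^\star+2\Delta k+|Z||U|\le s^\star+C\bar k^2$.

Since $\|\Xi\|_F\le C\lambda|U|$, Lemma 10 gives $\|\Theta_{\hat G}-\Theta\|_F\le C\lambda\bar k$. The condition $\lambda\bar k\le c$ then ensures $|\mu_i-1|\le1/2$. Hence (1) gives $D(\hat G)\le C\lambda^2\bar k^2$.

*Part (b).* The in-degree of $\hat G$ is at most $\max(\Delta,|U|)\le C/\lambda\le\tilde\alpha\epsilon^{-2}$, so $\hat G$ is feasible. The trace in (3) is at most $C\lambda\bar k\cdot|W|\epsilon$. By $r\ge0$ and Lemma 6,
$$r(G^\star)-r(\hat G)\le r(G^\star)-\sum_{v\notin Z}r\{v,S(v)\}=r(G^\star)-r(G_0)+\sum_{z\in Z}r(z,\emptyset)\le C\epsilon^2\bar k.\tag{8}$$
Together with (a), this gives $F(\hat G)\le F(G^\star)+C\lambda^2\bar k^2$. Now apply Lemma 11 and (7).

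*Part (c).* The precision matrix of any model with edges in $H$ is feasible for the convex program, so $\mathrm{LB}\le F_H$. Let $\Psi$ agree with $\hat\Sigma-\Sigma$ on pairs at $H$-distance at most two and vanish elsewhere. Then $\|\Psi\|_2\le C\epsilon$. For every feasible $K$,
$$\ell_n(K)=\mathrm{tr}\{K(\Sigma+\Psi)\}-\log\det K\ge m+\log\det(\Sigma+\Psi)\ge\ell_n(\Theta)-Cm\epsilon^2,$$
where the last step is a second-order expansion. Since $\ell_n(\Theta)\ge\ell_n(G^\star)$ and $s^\star\le\Delta m$, we get $\mathrm{LB}\ge F(G^\star)-C\lambda^2m$. ∎

### A.3. Proof of Theorem 3

Lemmas 6–12, (7) and (8) do not use the condition $\lambda\bar k\le c$. Write $\gamma_z=\gamma\{z,\mathrm{pa}_{\hat G}(z)\}$ for $z\in Z$.

*Fit before pruning.* By Assumption 4 and the sparsity of $N$, the $q$th powers of the absolute entries in each row or column of $\Xi$ have bounded sum. The entries are $O(\lambda)$. So each row and column has $\ell_1$ norm $O(\lambda^{1-q})$ and squared $\ell_2$ norm $O(\lambda^{2-q})$. Lemma 10 gives $\|\Theta_{\hat G}-\Theta\|_2\le C\lambda^{1-q}\log m$, which is small by assumption. It follows that
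$$D(\hat G)\le C\|\Theta_{\hat G}-\Theta\|_F^2\le C\lambda^{2-q}\bar k.$$

The $q$th powers of the absolute entries of $\Theta_{\hat G}-\Theta=\sum_z\gamma_z\gamma_z^\top-N$ sum to at most $C\bar k$. Since $|t|\le\lambda^{1-q}|t|^q+t^2/\lambda$, the absolute entries sum to at most $C\lambda^{1-q}\bar k$. Consequently
$$\ell_n(\Theta_{\hat G})-\ell_n(\Theta)=D(\hat G)+\mathrm{tr}\{(\Theta_{\hat G}-\Theta)(\hat\Sigma-\Sigma)\}\le C\lambda^{2-q}\bar k.\tag{9}$$

*Pruning.* Estimate row $v$ of $\Theta$ by inverting $\hat\Sigma$ on $v$ and its $H$-neighbors, and symmetrize. The result $\tilde\Theta$ satisfies $\|\tilde\Theta-\Theta\|_2\le C\epsilon$. Compute $\tilde\gamma_z$ as $\gamma_z$ but from the covariance $\tilde\Theta^{-1}$. Inverses of its principal submatrices are also accurate to $C\epsilon$ in spectral norm, so $\|\tilde\gamma_z-\gamma_z\|_2\le C\epsilon\le\lambda/2$. Form $\tilde G$ by keeping the parent $b$ of $z$ only if $|(\tilde\gamma_z)_b|>\lambda$.

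Each $z$ keeps at most $C\lambda^{-q}$ parents, which gives the edge bound and feasibility. Let $d_z$ be the part of $\gamma_z$ on the discarded parents. Its entries are at most $2\lambda$, so $\|d_z\|_1\le C\lambda^{1-q}$ and $\|d_z\|_2^2\le C\lambda^{2-q}$. Since $d_z^\top\Sigma\gamma_z=0$,
$$(\gamma_z-d_z)^\top\hat\Sigma(\gamma_z-d_z)-\gamma_z^\top\hat\Sigma\gamma_z\le d_z^\top\Sigma d_z+C\epsilon\|d_z\|_1\le C\lambda^{2-q}.$$

Use the columns $\gamma_z-d_z$ on $Z$ and refitted columns elsewhere. This gives
$$\ell_n(\tilde G)\le\ell_n(\Theta_{\hat G})-\sum_{v\notin Z}r\{v,S(v)\}+C\lambda^{2-q}\bar k.$$
By (8) and (9), $F(\tilde G)\le F(G^\star)+C\lambda^{2-q}\bar k$. Lemma 11 and (7) finish the proof. ∎

*Diagonal dominance implies Assumption 4.* Suppose $\sum_{b\ne v}|\Theta_{vb}|\le\theta\,\Theta_{vv}$ for all $v$, with $\theta<1$. Let $\Pi_{vb}=|\Theta_{vb}|/\Theta_{vv}$ for $b\ne v$ and $\Pi_{vv}=0$. Expand $\Theta^{-1}$ and $\Theta_{EE}^{-1}\Theta_{ES}$, where $E=V\setminus S$, in Neumann series. This bounds both $|\Sigma_{vb}|$ and $|\gamma(v,S)_b|$ by $C\sum_{j\ge0}(\Pi^j)_{vb}$. A row of $\Pi^j$ has at most $\Delta^j$ nonzero entries, with sum at most $\theta^j$. By Hölder's inequality their $q$th powers sum to at most $(\Delta^{1-q}\theta^q)^j$, which is summable for $q$ close to one.

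### A.4. Proof of Theorem 4

Put $\theta=1-1/L$. If $\zeta$ has a bounded density, then for constants $a\ne0$ and $b$,
$$\mathbb E|a\zeta+b|^{-\theta}\le CL|a|^{-\theta}.\tag{10}$$

Let $<$ now denote a topological order of $G^\star$. Reveal the parameters node by node, with the incoming weights before the noise variance. Fix $x<y$ and a set $S$ as in the definition of an unfaithful pair. Put $A=S\cup\{x,y\}$, so that $|A|\le2\Delta+2$.

For $u\in A$, let $A_u=\{b\in A:b<u\}$. Write the residual of $X_u$ given $X_{A_u}$ as $\beta_u^\top X$, with variance $w_u\le\kappa$. Then
$$t:=(\Sigma_{AA}^{-1})_{xy}=\sum_{u\in A}c_u/w_u,\qquad c_u=(\beta_u)_x(\beta_u)_y.$$

Just before $\Omega_{uu}$ is revealed, $c_u$, $w_u-\Omega_{uu}$ and the sum $t'$ of the earlier terms are determined. Both $w_u$ and $1/w_u$ have bounded conditional densities. Also $|t'+c_u/w_u|\ge|t'w_u+c_u|/\kappa$. By (10), the conditional expectation of $|t'+c_u/w_u|^{-\theta}$ is at most $CL\min(|c_u|^{-\theta},|t'|^{-\theta})$. Iterating, for every $u\in A$,
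$$\mathbb E|t|^{-\theta}\le CL^{2\Delta+2}\,\mathbb E|c_u|^{-\theta}.\tag{11}$$

There are three cases. In each, the dots denote terms that do not involve the displayed weights.

- If $x\to y$, then $-c_y=B_{xy}+\cdots$. So $\mathbb E|t|^{-\theta}\le CL^{2\Delta+3}$. This holds for every set of at most $2\Delta+2$ nodes containing the adjacent pair.
- If $x\to v\leftarrow y$ with $v\in S$, then $c_v=(B_{xv}+\cdots)(B_{yv}+\cdots)$. So $\mathbb E|c_v|^{-\theta}\le CL^2$.
- If $v\notin S$ is a non-collider, then $v\to y$ because $x<y$. Here $-c_y=B_{vy}\beta+\cdots$, where $\beta$ is the coefficient of $X_x$ in the regression of $X_v$ on $X_{A_y}$. It does not involve $B_{vy}$. With $A'=A_y\cup\{v\}$, we have $|\beta|\ge|(\Sigma_{A'A'}^{-1})_{vx}|/\kappa$. The first case and (10) give $\mathbb E|c_y|^{-\theta}\le CL^{2\Delta+4}$.

In all cases (11) gives $\mathbb E|t|^{-\theta}\le CL^{4\Delta+6}$. Moreover $|\rho(x,y\mid S)|\ge|t|/\kappa$ and $\lambda^\theta\le e\lambda$. By Markov's inequality, $|\rho(x,y\mid S)|\le2\Delta\lambda$ has probability at most $C\lambda L^{4\Delta+6}$. There are at most $Cs^\star$ choices of $(x,y,S)$, which proves the bound on $\mathbb Ek$.

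With probability at least $1-1/L$, therefore, $\bar k\le Cs^\star\lambda L^{4\Delta+10}$. In case (i), a large $C_1$ gives $\bar k^2=o(s^\star)$ and $\lambda\bar k=o(1)$, so Theorem 2 applies. In case (ii), a large $C_1$ gives $\lambda^{-q}\bar k=o(s^\star)$ and $\lambda^{1-q}\log m=o(1)$, so Theorem 3 applies. ∎

### A.5. Proof of Theorem 5

For some $\eta>0$, it is NP-hard to approximate the independence number $\alpha$ of a cubic graph on $p$ vertices to within $\eta p$ (Chlebík and Chlebíková, 2006). We reduce from this problem.

*An ordering problem.* Subdivide each edge $uw$ of the cubic graph by a node $e$, and attach a pendant node $e'$ to $e$. The resulting graph $\mathcal A$ has $4p$ nodes, maximum degree three and girth at least six. So each pair at distance two has a unique middle node. Assign targets $t_{xy}$ to these pairs as follows.

- At a subdivision node $e$, set $t_{ue'}=t_{we'}=1$ and $t_{uw}=0$.
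- At an original vertex with neighbors $e_1,e_2,e_3$, set $t_{e_1e_2}=t_{e_1e_3}=1$ and $t_{e_2e_3}=2$.

For an ordering $\pi$, let $c^\pi_{xy}$ be one if the middle node follows both $x$ and $y$, and zero otherwise. Let $\nu(\pi)$ count the pairs with $c^\pi_{xy}\ne t_{xy}$. We claim that $\min_\pi\nu(\pi)=4p-\alpha$.

For an original vertex $u$, let $y_i$ indicate that $e_i$ precedes $u$. The three pairs $\{u,e_i'\}$ and the three pairs with middle node $u$ contribute at least
$$y_1+y_2+y_3+(1-y_1y_2)+(1-y_1y_3)+1.$$
This equals three if all $y_i=0$ and is at least four otherwise. Let $I$ be the set of vertices with all $y_i=0$. Each edge of the cubic graph inside $I$ contributes one more mismatch. Since $|I|$ minus the number of such edges is at most $\alpha$, we get $\nu(\pi)\ge4p-\alpha$. For equality, list the pendant nodes, a maximum independent set, the subdivision nodes, and then the rest.

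*The model.* Let $m=(90p)^4$ and $\delta=\epsilon^{1/3}$, so that $p\delta^2\to0$. Define a matrix $\Gamma_\pi$, upper triangular in the order $\pi$, as follows:

- for $x$ before $y$, the $(x,y)$ entry is $\delta$ if they are adjacent in $\mathcal A$, is $\delta^2(t_{xy}-c^\pi_{xy})$ if they are at distance two, and is zero otherwise;
- the $(x,x)$ entry is $1-\delta^2o_x/2$, where $o_x$ counts the neighbors of $x$ that follow it.

Its DAG has $|\mathcal A|+\nu(\pi)$ edges, where $|\mathcal A|$ is the number of edges of $\mathcal A$. Let $A$ be the adjacency matrix of $\mathcal A$, and let $t$ be the target matrix padded with zeros. Direct multiplication gives, for every $\pi$,
$$\Gamma_\pi\Gamma_\pi^\top=I+\delta A+\delta^2t+\text{a matrix with }O(p)\text{ nonzero entries, each }O(\epsilon).\tag{12}$$

Fix any ordering $\pi_0$, and let the true model on these nodes be the one with factor $\Gamma_{\pi_0}$. Pad it with $s_0=(m-4p)/2$ independent pairs of variables, each with unit variances and correlation $1/2$. Let $H$ consist of the padding edges and the pairs within distance four in $\mathcal A$. For large $p$, Assumptions 1 and 2 hold and $s^\star\ge m/3$. Unfaithful pairs lie within distance four in $\mathcal A$, so $k\le90p=m^{1/4}$.

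Put $F_0=\ell_n(G^\star)+\lambda^2(s_0+|\mathcal A|+4p-\alpha)$. We show that, with probability tending to one,
$$F_0-Cp\epsilon^2\le F_{\rm all}\le F_H\le F_0+Cp\epsilon^2.\tag{13}$$
The in-degree constraint is vacuous at this sample size.

*Upper bound.* Use $\Gamma_\pi$ for an optimal $\pi$, and fit the padding pairs as in $G^\star$. By (12), the divergence and the trace term are both $O(p\epsilon^2)$. So is the refitting gain of $G^\star$ on $\mathcal A$.

*Lower bound.* Let $G$ attain $F_{\rm all}$, with topological order $\pi$. Since $n/m\to\infty$, we have $\|\hat\Sigma-\Sigma\|_2\to0$ in probability. The sample partial correlation of a padding pair is therefore $1/2+o(1)$, uniformly over conditioning sets. Adding a missing padding edge would lower $F$, so $G$ contains all of them.

Let $j$ be the number of its other edges. Let $V_0$ consist of the nodes of $\mathcal A$ and the padding pairs touched by these edges. Then $|V_0|\le4p+4j$ and $|G[V_0]|\le3j$. Computing the precision matrices on $V_0$, Lemma 12 gives
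$$F(G)\ge\ell_n(G^\star)+\lambda^2(s_0+j)+c\min\{1,\|\Theta_G-\Theta\|_F^2\}-C\epsilon^2(p+j).\tag{14}$$
Comparison with the upper bound shows that $j\le Cp$ and $\|\Theta_G-\Theta\|_F^2\le C\lambda^2p=o(\delta^4)$.

Extend $\Gamma_\pi$ to $V_0$ by the exact factors of the padding pairs. By (12), $\|\Theta_G-\Gamma_\pi\Gamma_\pi^\top\|_F=o(\delta^2)$. The triangular factor $\Gamma$ of $K=\Gamma\Gamma^\top$ is Lipschitz in Frobenius norm on the convex set of matrices with eigenvalues in $[1/4,4]$. Indeed, $d\Gamma=\Gamma\,\Phi(\Gamma^{-1}\,dK\,\Gamma^{-\top})$, where $\Phi$ keeps the upper triangle and halves the diagonal.

The factor of $\Theta_G$ is supported on $G$ and is thus within $o(\delta^2)$ of $\Gamma_\pi$. Every nonzero entry of $\Gamma_\pi$ has magnitude at least $\delta^2$. Hence $j\ge|\mathcal A|+4p-\alpha$, and (14) proves (13).

*The reduction.* Construct the model, draw the sample to polynomial precision, and run the supposed algorithm to obtain a DAG $G$. The reduction knows $G^\star$, so it can compute $\{F(G)-\ell_n(G^\star)\}/\lambda^2$. By (13), this determines $\alpha$ to within $(90c+C/C_0^2)p$ with probability at least $2/3-o(1)$. For small $c$ and large $C_0$, the error is below $\eta p$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
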